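# Sharp Thresholds for the Kautz-Singleton Construction in Group Testing with Random and Adversarial Defectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kautz-Singleton construction serves both combinatorial group testing, where the defectives are arbitrary, and probabilistic group testing, where they are random. We ask how it performs on a mixture: $d$ of the $N$ items are defective at random, and an adversary who sees them makes up to $a$ more items defective. Fix an integer $\lambda\ge2$. Let $d+a=\Theta(N^\theta)$ with $1/(\lambda+1)<\theta<1/\lambda$, and let $d\to\infty$ and $a/\ln N\to\infty$. The construction succeeds with $(1+o(1))e\lambda ad$ tests if $a\le d/(e\lambda)$, and otherwise with $(1+o(1))q^2$ tests, where $qe^{-d/q}=\lambda a$. We prove that no non-adaptive scheme has a better leading constant, provided that $(\lambda-2)a\le e^{2/\lambda-1}d$. This permits a constant fraction of adversarial defectives for every $\lambda$, and every fraction when $1/3<\theta<1/2$. The two formulas meet where the Reed-Solomon code runs out of evaluation points, so this limitation of one construction marks a transition for all designs. When $a=\Theta(d)$, designs with i.i.d. exchangeable columns are worse by an unbounded factor. We also find the sharp threshold against an adversary who cannot see the random defectives, when $a$ is superpolylogarithmic and either $\lambda=2$ or $\lambda a\ln a\le d$.

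## I. Introduction

Group testing locates a few defective items among $N$ by testing pools of items. A pool is positive when it holds a defective and negative otherwise, and the aim is to use few pools. The problem goes back to Dorfman's work on blood screening [1]. It now appears in biology, data structures and multiple-access communication; see [2] for a survey.

### A. Random and adversarial defectives

A non-adaptive strategy fixes its $t$ pools in advance and is described by a $t\times N$ binary matrix. In *combinatorial* group testing it must identify every set of at most $d$ defectives. In *probabilistic* group testing it must identify a random set of $d$ defectives with high probability.

Kautz and Singleton [3] obtained a combinatorial scheme with $O(d^2\log_d^2N)$ tests from a Reed-Solomon code of length $n=q$ over $\mathbb F_q$. Inan, Kairouz, Wootters and Özgür [4] showed that, when $d=\Omega(\log^2N)$, cutting the length to $n=\Theta(\log N)$ gives an order-optimal probabilistic scheme. Thus the two extreme lengths solve two different problems. Is there a problem for which the intermediate lengths are optimal?

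A candidate is suggested by the main weakness of an explicit probabilistic scheme. Its matrix is public, and its guarantee requires all the defectives to be random. In a multiple-access system, for example, most users may wake up at random while others listen to the channel and then choose which identities to transmit. We therefore consider $d$ random defectives together with up to $a$ adversarial ones, and we require exact recovery of their union. Our main interest is the case where a constant fraction of the defectives is adversarial.

### B. Our contributions

Fix an integer $\lambda\ge2$, which will be the degree of the Reed-Solomon polynomials. In this subsection, assume that $d+a=\Theta(N^\theta)$ with $1/(\lambda+1)<\theta<1/\lambda$, that $d\to\infty$, and that $a/\ln N\to\infty$.

A non-defective item of the Kautz-Singleton matrix lies in $n$ tests. The random defectives leave about $ne^{-d/q}$ of them negative, and each adversarial item covers at most $\lambda$. This suggests minimizing the number $nq$ of tests subject to $ne^{-d/q}\ge\lambda a$ and $n\le q$. The solution is

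$$
\begin{cases}
n_0=e\lambda a,\quad q_0=d, & \text{if } a\le d/(e\lambda),\\
n_0=q_0,\quad q_0e^{-d/q_0}=\lambda a, & \text{if } a> d/(e\lambda),
\end{cases}
\qquad T:=n_0q_0. \tag{1}
$$

We show that $(1+o(1))T$ tests suffice, even if the outcomes are flipped independently with a fixed probability below $1/2$. Our main result is a matching converse for all matrices and all decoders, under the condition

$$
(\lambda-2)\,a\le e^{2/\lambda-1}\,d. \tag{2}
$$

For every $\lambda$, condition (2) includes the first case of (1) and an interval of ratios $a/d$ in the second. In that interval the original full-length matrix of [3] is asymptotically optimal. For $\lambda=2$ the condition is void, so the threshold is determined for every ratio $a/d$. For example, when $a=d$ it is about $8.08\,d^2$, whereas the construction needs $16d^2$ tests if all $2d$ defectives are treated as adversarial.

The constraint $n\le q$ looks like a defect of Reed-Solomon codes that some other design might avoid. The converse shows that none does: for any fixed ratio $a/d>1/(e\lambda)$, the count $e\lambda ad$ is unattainable. To prove this we express the adversary's task as a linear program. We round its solutions after the random defectives are revealed, and we bound its dual by a weighted Johnson inequality.

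Two further results complement this. Against an adversary who cannot see the random defectives, the construction attains the sharp threshold $\lambda a\max\{d/\ln a,\lambda a\}$, provided that $\ln a/\ln\ln N\to\infty$ and either $\lambda=2$ or $\lambda a\ln a\le d$. Also, the standard random designs need $\omega(d^2)$ tests when $a=\Theta(d)$, while $T=\Theta(d^2)$.

### C. Outline

Section II defines the model and the construction. Section III states the threshold and the bounds behind it. Section IV treats oblivious adversaries and random designs. Section V discusses earlier work, and Section VI lists open problems. The proofs are in the appendix.

## II. System Model and Basic Definitions

The items are $[N]=\{1,\dots,N\}$ and the tests are $[t]$. We identify column $x$ of the matrix $M$ with its support $M_x\subseteq[t]$, and we write $m_i$ for the number of items in test $i$. For $B\subseteq[N]$ let $Y(B)=\bigcup_{x\in B}M_x$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one.

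A set $S$ is drawn uniformly among the $d$-subsets of $[N]$. An adversary who knows $M$ and the decoder picks $A\subseteq[N]$ with $|A|\le a$. The decoder observes

$$
\Big(\bigvee_{x\in S\cup A}M_x\Big)\oplus v
$$

and deterministically returns an estimate $\hat D$ of $S\cup A$. Unless stated otherwise, $v=0$. In the noisy model, $v$ has i.i.d. Bernoulli$(p)$ entries with $p<1/2$, drawn after $A$ is chosen.

An *informed* adversary sees $S$, and an *oblivious* one does not. The respective error probabilities are

$$
P_e=\mathbb E_S\max_{|A|\le a}\Pr_v(\hat D\ne S\cup A),\qquad
P_e^{\rm obl}=\max_{|A|\le a}\Pr_{S,v}(\hat D\ne S\cup A).
$$

Taking $a=0$ gives the probabilistic problem, and taking $d=0$ gives the combinatorial one.

### A. Vulnerable sets

A set of tests is *covered* by some columns if it lies in their union. The *cover decoder* returns the items all of whose tests are positive. The *residual* of item $x$ is $U_x=M_x\setminus Y(S)$.

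We call $S$ *vulnerable* if there are an item $x\notin S$ and a set $A_0\not\ni x$ with $|A_0|\le a-1$ and $U_x\subseteq Y(A_0)$. The choices $A=A_0$ and $A=A_0\cup\{x\}$ then give the same outcomes and different defective sets. Hence every decoder has

$$
P_e\ge\Pr(S\text{ is vulnerable}). \tag{3}
$$

### B. Kautz-Singleton construction

Let $q$ be a prime power, let $n\le q$ and $N\le q^{\lambda+1}$, and fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$. Identify the digits $0,\dots,q-1$ with $\mathbb F_q$. Item $x$ receives the polynomial $f_x$ of degree at most $\lambda$ whose coefficients are the base-$q$ digits of $x-1$, with the least significant digit as the constant term.

There is one test for each pair $(l,\beta)\in[n]\times\mathbb F_q$, and it contains the items with $f_x(\alpha_l)=\beta$. Thus $t=nq$, every column has weight $n$, and two columns share at most $\lambda$ tests. We do not require $N$ to be a power of $q$.

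## III. Optimality of the Kautz-Singleton Construction

Our main theorem is the following, with $q_0$ and $T$ as in (1).

**Theorem 1.** *Fix an integer $\lambda\ge2$ and $\epsilon\in(0,1)$. Suppose that $d\to\infty$, $a/\ln N\to\infty$, $q_0^\lambda=o(N)$ and $N\le q_0^{\lambda+1}$.*

1. *A Kautz-Singleton matrix with at most $(1+\epsilon)T$ tests achieves $P_e\to0$. This holds in the noiseless model and for every fixed $p<1/2$.*
2. *If (2) holds, every scheme with at most $(1-\epsilon)T$ tests has $P_e\to1$.*
3. *Whether or not (2) holds, every scheme with at most $(1-\epsilon)\frac{4(\lambda-1)}{\lambda^2}T$ tests has $P_e\to1$.*

Since $q_0=\Theta(d+a)$, the conditions on $N$ hold whenever $d+a=\Theta(N^\theta)$ with $1/(\lambda+1)<\theta<1/\lambda$. Appendix A derives Theorem 1 from the next three results. The first is a finite-length guarantee that holds for any evaluation points.

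**Theorem 2.** *Consider the matrix of Section II-B with $d\le N/2$. Let $\delta>0$, and put*

$$
\gamma=\Big(1-\frac{N}{(N-d)q}\Big)^d,\qquad L=(1+\delta)\ln N.
$$

1. *If $\gamma n\ge(\sqrt{\lambda a}+\sqrt{2L})^2$, the cover decoder has $P_e\le N^{-\delta}$.*
2. *In the noisy model, put $h=\sqrt{2nL}/(1-2p)$, and declare an item defective if at most $pn+(1-2p)h/2$ of its tests are observed negative. If $\gamma n\ge(\sqrt{\lambda a+h}+\sqrt{2L})^2$, then $P_e\le2N^{-\delta}$.*
3. *If $n\ge\lambda a$, the cover decoder has $P_e^{\rm obl}\le N(1-\gamma)^{n-\lambda a}$.*

The proof is in Appendix B. The first case of (1) has a short converse, proved in Appendix C.

**Theorem 3.** *Fix an integer $\lambda\ge2$ and $\epsilon\in(0,1)$. Let $a\to\infty$, $a\le d$ and $d^\lambda=o(N)$. For every matrix with $t\le(1-\epsilon)e\lambda ad$, the set $S$ is vulnerable w.h.p.*

The second case is the hard one. Define

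$$
\Phi(t,d)=\sup_{r\ge0}\ \frac{t\,r\,e^{-dr}}{\lambda-1+\max\{1,tr^2\}}. \tag{4}
$$

**Theorem 4.** *Fix an integer $\lambda\ge2$ and $\epsilon\in(0,1)$. Let $a\to\infty$, $a^\lambda=o(N)$, $t=O(a^2)$ and $d=O(a)$, with either $d\to\infty$ or $d=0$. If $\Phi(t,d)\le(1-\epsilon)a$, then for every $t\times N$ matrix the set $S$ is vulnerable w.h.p.*

The proof is in Appendix D. To interpret (4), think of $r=1/q$ as the density of the matrix and of $n=tr$ as its column weight. The numerator is the typical size of a residual. The denominator is the number of its tests that one adversarial item can cover. This is $\lambda$ while $n\le q$, and it rises to $\lambda-1+n/q$ afterwards.

Deleting the positive tests and applying a zero-error bound to the rest does not give Theorem 4. Suppose that $\lambda=2$ and a fraction $\gamma$ of the tests is negative. That approach leads to $2a\lesssim\sqrt{\gamma t}$, whereas the full-length construction has $2a\approx\gamma\sqrt t$. The adversary must exploit the overlaps of the whole matrix, and we must show that enough of them survive the random defectives.

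## IV. Oblivious Adversaries and Random Designs

An oblivious adversary cannot aim at the tests that $S$ leaves negative. This allows larger pools, so that almost every outcome is positive. The same construction is again optimal, with different parameters.

**Theorem 5.** *Fix an integer $\lambda\ge2$ and $\epsilon\in(0,1)$, and put $q_1=\max\{d/\ln a,\lambda a\}$. Suppose that $\ln a/\ln\ln N\to\infty$, $q_1^\lambda=o(N)$ and $N\le q_1^{\lambda+1}$. Then a Kautz-Singleton matrix with at most $(1+\epsilon)\lambda aq_1$ tests has $P_e^{\rm obl}\to0$. If $\lambda=2$ or $\lambda a\ln a\le d$, every scheme with at most $(1-\epsilon)\lambda aq_1$ tests has $P_e^{\rm obl}\ge1/2-o(1)$.*

The simulations in [4] suggested that the construction may outperform random designs. Against an informed adversary this can be proved. Call a random matrix *exchangeable* if its columns are i.i.d. and the law of a column is invariant under permutations of the tests. The Bernoulli, constant column weight and near-constant column weight designs [2] are all exchangeable.

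**Theorem 6.** *Fix an integer $j\ge1$ and $\epsilon\in(0,1)$. Let $a\to\infty$, $a\le d$, $ad\ln N=o(N)$ and $a(d/a)^j=o(N)$. If $M$ is exchangeable and $t\le(1-\epsilon)ejad$, then $S$ is vulnerable w.h.p. over $M$ and $S$.*

For $N=d^3$ and $a=\lfloor d^{3/4}\rfloor$ we may take $j=8$. Exchangeable designs then need asymptotically at least $8e\,ad$ tests, while $T=2e\,ad$. When $a=\Theta(d)$ and $d\le N^\theta$ with fixed $\theta<1/2$, the theorem applies with budget $\min\{a,d\}$ and every $j$. Hence these designs need $\omega(d^2)$ tests.

Theorems 5 and 6 are proved in Appendices E and F. Table I collects the thresholds.

| Defectives | Range | Number of tests | Reference |
|---|---|---|---|
| $d$ random | $a=0$ | $\Theta(d\log N)$ | [4], [6] |
| $d+a$ arbitrary | | at most $\lambda^2(d+a)^2$ | [3] |
| $d$ random, $a$ informed | $\ln N\ll a\le d/(e\lambda)$ | $e\lambda ad$, sharp | Theorem 1 |
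| $d$ random, $a$ informed | $a>d/(e\lambda)$, $d\to\infty$, and (2) | $q_0^2$, sharp | Theorem 1 |
| $d$ random, $a$ oblivious | as in Theorem 5 | $\lambda a\max\{d/\ln a,\lambda a\}$, sharp | Theorem 5 |

*Table I. Leading terms when $d+a=\Theta(N^\theta)$, $1/(\lambda+1)<\theta<1/\lambda$ and $\lambda\ge2$.*

## V. Related Work

For random defectives alone, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6] determined the optimal constant using a randomized design. Explicit designs were analyzed by Mazumdar [7] and in [4]. Tran and Scarlett [5] sharpened the analysis of [4] to $(1+o(1))d\ln N/\ln^22$ tests when $N$ is a power of $q$ and $d=\Omega(\log^2N)$. Part 3 of Theorem 2, with $a=0$ and $q\sim d/\ln2$, gives their bound for the cover decoder without the restriction on $N$. We follow [4] in estimating the covering probability directly. Our noisy decoder is the threshold rule used there, which comes from [8].

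In the combinatorial problem, the classical lower bound is $\min\{N,\Omega(d^2\log_dN)\}$ [9], [10]. Erdős, Frankl and Füredi [11] conjectured where individual testing stops being optimal, and this is the subject of recent work by Huang and Liu [12] and by Hu and Zhang [13]. Applied to the $a$ adversarial items, such bounds do not grow with the number of random defectives. Short Kautz-Singleton matrices were used in [14] for zero-error testing with constrained column weights.

Models that mix random and adversarial choices are familiar from graph problems [15]. Adversarial insertions have been studied for Bloom filters [16], and adversarial test outcomes for group testing [17]. We know of no published threshold for the model considered here.

Several of our tools are borrowed. Counting private subsets, as in Lemma 3, is the standard method for cover-free families [10], [11]. Frankl and Füredi [18] connected such families with hypergraph matchings and near-perfect packings. We round with Kahn's fractional form of the Frankl-Rödl-Pippenger theorem [19], [20]. The last step of Appendix D is a weighted form of Johnson's argument [21].

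## VI. Conclusion

For polynomially many defectives, and under the conditions of Theorems 1 and 5, we found the leading constant in the number of tests needed when some defectives are random and the rest are adversarial. The Kautz-Singleton construction attains it. Against an informed adversary, the threshold changes form exactly when the Reed-Solomon code reaches full length.

Three questions remain. For $\lambda\ge3$ and $a/d$ beyond (2), our bounds differ by a factor of at most $\lambda^2/(4\lambda-4)$, which is $9/8$ for $\lambda=3$. We have not determined the constant when $1\le a=O(\log N)$. Finally, our results do not cover the windows where $N$ exceeds $q_0^\lambda$ by a bounded factor, in which the optimal degree changes.

## Appendix

### A. Proof of Theorem 1

*Part 1.* Fix a small $\eta>0$. Let $n=\lceil(1+\eta)n_0\rceil$, and let $q$ be the least prime that is at least $\max\{n,q_0\}$. Then $nq\le(1+\eta+o(1))^2T$ and $N\le q^{\lambda+1}$.

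Since $d\le q_0\le q$ and $d=o(N)$, we have $\gamma\ge(1-o(1))e^{-d/q_0}$. Therefore $\gamma n\ge(1+\eta-o(1))\lambda a$. Also $n=O(a)$, so both $L$ and $h$ are $o(a)$ when $\delta=1$. Parts 1 and 2 of Theorem 2 now apply.

*Parts 2 and 3.* By passing to subsequences we may treat the two cases of (1) separately. The first follows from Theorem 3 and (3).

In the second case, $\xi=d/q_0\le1$ and $\lambda a\le q_0\le e\lambda a$. Rescaling $r$ in (4) shows that, for $0<\beta\le1$,

$$
\Phi(\beta^2t,d)\le\beta\,\Phi(t,d),\qquad \Phi(t,\beta d)\le\Phi(t,d)/\beta. \tag{5}
$$

Substituting $s=q_0r$ gives

$$
\Phi(q_0^2,d)=q_0\sup_{s\ge0}\frac{se^{-\xi s}}{\lambda-1+\max\{1,s^2\}}.
$$

The quotient increases on $[0,1]$. For $s\ge1$, the derivative of its logarithm with respect to $\ln s$ is

$$
1-\xi s-\frac{2s^2}{\lambda-1+s^2}\le1-\xi-\frac2\lambda .
$$

Because $\xi e^\xi=d/(\lambda a)$, condition (2) is equivalent to $\xi\ge1-2/\lambda$. Under (2) the supremum is therefore attained at $s=1$, and $\Phi(q_0^2,d)=q_0e^{-\xi}/\lambda=a$.

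Without (2), use $e^{-\xi s}\le e^{-\xi}$ and $\lambda-1+s^2\ge2s\sqrt{\lambda-1}$ for $s\ge1$. This gives $\Phi(q_0^2,d)\le\lambda a/(2\sqrt{\lambda-1})$.

In either part, (5) yields $\Phi(t,d)\le\sqrt{1-\epsilon}\,a$. Theorem 4 and (3) finish the proof. ∎

### B. Proof of Theorem 2

**Lemma 1.** *For every item $x$, every $J\subseteq M_x$ and every $z\in[0,1]$,*

$$
\mathbb E\big[z^{|J\setminus Y(S)|}\ \big|\ x\notin S\big]\le(1-(1-z)\gamma)^{|J|}.
$$

*Proof.* We first show that any $j\ge1$ tests of $x$ lie together in at most $N/q^j$ other columns. For $j>\lambda$ there is no such column. For $j\le\lambda$, cut $[N]$ into $\lceil N/q^j\rceil$ consecutive blocks of length $q^j$, the last possibly shorter. Two polynomials in one block differ by a nonzero polynomial of degree less than $j$. So each block has at most one item in all $j$ tests, and in the block of $x$ that item is $x$. This leaves at most $\lceil N/q^j\rceil-1$ others.

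Reveal $S$ one item at a time, and put $\varrho=N/((N-d)q)\le1$. The next item is uniform among at least $N-d$ items other than $x$. It therefore lies in any $j$ given tests of $x$ with probability at most $\varrho^j$.

Suppose that $u$ tests of $J$ are still uncovered and that the next item covers $Z$ of them. For $z>0$, conditionally on the past,

$$
\mathbb E z^{u-Z}=z^u\sum_j(1/z-1)^j\,\mathbb E\binom Zj
\le z^u\big(1+\varrho(1/z-1)\big)^u=\big(1-(1-\varrho)(1-z)\big)^u.
$$

Iterating $d$ times proves the claim. The case $z=0$ follows by continuity. ∎

Lemma 1 gives the binomial Chernoff bound $\Pr(|U_x|\le m\mid x\notin S)\le\exp(-(\gamma n-m)^2/(2\gamma n))$ for $0\le m\le\gamma n$. If $\sqrt{\gamma n}\ge\sqrt m+\sqrt{2L}$, this is at most $e^{-L}$. In that case, except with probability $N^{-\delta}$, every $x\notin S$ has $|U_x|>m$.

Any set $A$ with $|A|\le a$ covers at most $\lambda a$ tests of an item outside $A$. Taking $m=\lambda a$ proves part 1.

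For part 2 take $m=\lambda a+h$. For every $A$, each non-defective item then has more than $h$ truly negative tests. Its expected number of observed negatives exceeds $pn+(1-2p)h$, while that of a defective item is $pn$. By Hoeffding's inequality, each item is misclassified with probability at most $\exp(-(1-2p)^2h^2/(2n))=e^{-L}$. A union bound completes the proof.

For part 3, fix $A$. For each $x\notin A$ apply Lemma 1 with $J=M_x\setminus Y(A)$ and $z=0$, and sum over $x$. ∎

### C. Proof of Theorem 3

**Lemma 2.** *Let $d\to\infty$ and $d=o(N)$, and fix $\eta>0$. For every matrix, w.h.p. at least $\eta N/(2+2\eta)$ items $x\notin S$ satisfy $|U_x|\le(1+\eta)t/(ed)$.*

*Proof.* Put $K=d^{1/8}$, and call test $i$ light if $m_i\le KN/d$. Let $G$ be the set of items that lie in at most $K^2t/d$ light tests. Counting incidences gives $|G|\ge N-N/K$.

Couple $S$ so that it contains independent uniform items $x_1,\dots,x_d$. Let $g_i$ be the number of items of $G$ in test $i$. Let $W$ be the sum of $g_i$ over the light tests that contain no $x_l\in G$. Then

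$$
\mathbb EW\le\sum_ig_ie^{-dg_i/N}\le\frac{tN}{ed}.
$$

Changing one $x_l$ changes $W$ by at most $K^3tN/d^2$. By the Efron-Stein inequality, $\operatorname{Var}W\le(tN/d)^2K^6/d=o((tN/d)^2)$.

The tests that are not light contribute at most $(tN/d)Ke^{-K}$ to $\mathbb E\sum_x|U_x|$. Hence w.h.p. $\sum_{x\in G}|U_x|\le(1+o(1))tN/(ed)$. So at most $(1+o(1))N/(1+\eta)$ items of $G$ violate the stated bound, and only $o(N)$ items lie in $S$ or outside $G$. ∎

**Lemma 3.** *Fix $\lambda\ge2$ and $\eta\in(0,1)$, and let $a\to\infty$. In any indexed family of subsets of $[t]$, all but $t+O((t/a)^\lambda)$ of the members of size at most $(1-\eta)\lambda a$ are covered by at most $a-1$ other members.*

*Proof.* Call a subset of a member private if it lies in no other member. At most $t$ members have a private point. Let $V$ be any other member of size $u\le(1-\eta)\lambda a$ that cannot be covered by $a-1$ others. Then $u\ge a$.

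Let $f$ be the fraction of $\lambda$-subsets of $V$ that are private. Split $V$ at random into $\lambda$-sets and fewer than $\lambda$ leftover points. Cover each non-private $\lambda$-set by one member, and cover all remaining points singly. Taking expectations gives

$$
a\le u/\lambda+fu+\lambda\le(1-\eta)a+f\lambda a+\lambda .
$$

Thus $f\ge\eta/(2\lambda)$ for large $a$, and $V$ has at least $\frac{\eta}{2\lambda}\binom a\lambda$ private $\lambda$-subsets. Each of the $\binom t\lambda$ subsets is private to at most one member. ∎

Apply Lemma 2 with $\eta=\epsilon$. W.h.p., $\Omega(N)$ items outside $S$ have $|U_x|\le(1-\epsilon^2)\lambda a$. Now apply Lemma 3 to the family $(U_x)_{x\notin S}$. There are only $O(d^2+d^\lambda)=o(N)$ exceptions, so some residual is covered by $a-1$ others. ∎

### D. Proof of Theorem 4

Fix $C_0$ with $t\le C_0a^2$ and $d\le C_0a$. Fix $\eta\in(0,\epsilon/8)$ so small that

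$$
\frac{(1+\eta)(1-\epsilon)}{(1-\eta)^2}<1-\frac{3\epsilon}4-\eta. \tag{6}
$$

Constants below may depend on $\lambda$, $C_0$, $\eta$ and the sequence of matrices, but not on $N$ or on any item. It suffices to show that every subsequence has a further subsequence on which the conclusion holds. Note that $t=o(N)$.

#### Step 1: Cleaning the matrix

The tests of an arbitrary matrix may be strongly correlated. We group the correlated tests of each column into small sets.

**Lemma 4.** *Along a subsequence there are a constant $C$, positive numbers $\delta_N\to0$, a set $X$ of at least $(1-\eta)N$ items, and for each $x\in X$ a set $K_x\subseteq M_x$ (its core) partitioned into nonempty sets (its atoms), such that:*

- *(a) $M_x\setminus K_x$ is covered by at most $\eta a$ columns other than column $x$.*
- *(b) $|K_x|\le Ca$, and $|K_x\cap K_y|\le C$ for distinct $x,y\in X$.*
- *(c) Each atom of $x$ has size at most $C$ and lies in a column other than column $x$. At most $Ca^2$ distinct sets occur as atoms.*
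- *(d) Two tests from different atoms of one core lie together in at most $\delta_NN/a$ cores.*

*Proof.* Put $\zeta=\eta^2/20$. We discard some items and remove tests from the columns of the others. Each item is charged the number of other columns used to cover its removed tests.

Call test $i$ large if $m_i>L_1N/a$, where $L_1\ge1/\zeta$ is a constant with $C_0L_1e^{-\zeta L_1}\le\zeta$. Choose $\lceil\zeta a\rceil$ independent uniform items. The expected total size of the large tests that miss all of them is at most $t(L_1N/a)e^{-\zeta L_1}\le\zeta aN$. Fix a choice that meets this bound. Discard the chosen items and every item that is alone in some test, which is $o(N)$ items in all. Remove all large tests, covering them by the chosen items and then singly. The total charge is at most $(2\zeta a+1)N$.

Next discard the items that have more than $L_2a$ remaining tests, where $L_2=C_0L_1/\zeta$. There are at most $\zeta N$ of them.

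Put $L_3=\lceil L_2/\zeta\rceil$. While some other column contains more than $L_3$ remaining tests of $x$, remove those tests from $x$. This charges at most $\zeta a$ per item. Let $M'_x$ be what remains, so that $|M'_x\cap M'_y|\le L_3$ for $x\ne y$.

Let $c(i,i')$ count the retained items $x$ with $i,i'\in M'_x$. For each $i$,

$$
\sum_{i'}c(i,i')^2=\sum_{x,y:\ i\in M'_x\cap M'_y}|M'_x\cap M'_y|
\le L_3\Big(\frac{L_1N}a\Big)^2+L_1L_2N=O(N^2/a^2).
$$

Let $G_\delta$ be the graph that joins distinct tests $i,i'$ when $c(i,i')>\delta N/a$. By the last display, its maximum degree is $O(\delta^{-2})$.

Let $k_N(\delta)$ be the total number of components of the induced graphs $G_\delta[M'_x]$, divided by $aN$. It lies in $[0,L_2]$ and is nondecreasing in $\delta$. Pass to a subsequence on which $k_N(1/l)$ has a limit $k_l$ for every positive integer $l$, and let $k_\infty=\lim_lk_l$. Fix $\delta=1/l$ with $k_l<k_\infty+\zeta$. Let $\delta_N\to0$ so slowly that $k_N(\delta_N)\to k_\infty$.

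Call a component of $G_\delta[M'_x]$ stable if it is also a component of $G_{\delta_N}[M'_x]$. Merging $s\ge2$ components lowers their number by at least $s/2$. So for large $N$ there are at most $2\zeta aN$ unstable components in total. The atoms of $x$ are its stable components of size at most $L_3$, and $K_x$ is their union. This gives (b) and (d).

Since $G_\delta$ has bounded degree, it has $O(t)=o(N)$ connected vertex sets of size at most $L_3$. Discard each item whose column is the only one containing some such set. This gives (c).

Each unstable component of size at most $L_3$ is now covered by one other column. A component of size $s>L_3$ is traversed by a walk with fewer than $2s$ vertices. Cutting the walk shows that the component is a union of at most $3s/L_3$ connected sets of size at most $L_3$. Such components therefore charge at most $3\zeta a$ per item.

The total charge is at most $9\zeta aN$. Discard the at most $9\zeta N/\eta$ items charged more than $\eta a$, which gives (a). Altogether we have discarded at most $(\zeta+9\zeta/\eta+o(1))N\le\eta N$ items. ∎

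Put $d'=(1-\eta)^2d$. Let $S'$ contain each item of $X$ independently with probability $1-e^{-d'/|X|}$, which is at most $(1-\eta)d/N$. A binomial subset of $[N]$ with mean size $(1-\eta)d$ has size at most $d$ w.h.p., so we can couple $S'\subseteq S$ w.h.p. Define

$$
U=[t]\setminus\bigcup_{y\in S'}K_y,\qquad
\mu_i=\frac{|\{y\in X:i\in K_y\}|}{|X|},\qquad
\gamma_i=\Pr(i\in U)=e^{-d'\mu_i}.
$$

Let $\tau_x$ be the least number of columns other than column $x$ that cover $K_x\cap U$. Put $\tau=(1-3\epsilon/4)a$. It suffices to prove that

$$
\mathbb E\tau_x\le\tau+o(a)\quad\text{for some }x\in X. \tag{7}
$$

Indeed, by (b) and (c), changing whether $y\in S'$ changes $\tau_x$ by at most $C$ if $y\ne x$, and by at most $Ca$ if $y=x$. The Efron-Stein inequality gives $\operatorname{Var}\tau_x\le C^2d'(1+a^2/|X|)=O(a)$. So (7) implies that w.h.p. $\tau_x+\eta a\le a-1$, $S'\subseteq S$ and $x\notin S$. By (a), $S$ is then vulnerable.

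#### Step 2: A linear program and its rounding

Fix $x\in X$. Each atom $\sigma$ of $x$ gives one *whole piece* $\sigma$ and one *point piece* for each $i\in\sigma$. We regard these as distinct even when $|\sigma|=1$. There are at most $2Ca$ pieces.

For $y\in X\setminus\{x\}$, an *edge for $y$* is a possibly empty set of pieces that come from distinct atoms and are all contained in $K_y$. By (b), an edge has at most $C$ pieces.

A *policy* specifies, for each atom $\sigma$ and each possible value of $U\cap\sigma$, a probability of *demanding* the whole piece. If it does not demand the whole piece, it demands the point pieces of $U\cap\sigma$. Different atoms use independent coins. Covering the demanded pieces covers $K_x\cap U$. Let $I_P$ indicate that piece $P$ is demanded, and let $\pi_P=\mathbb EI_P$.

Put $\Lambda=\delta_N^{-1/2}$. Consider weights $z_{y,F}\ge0$ on the edges $F$ for $y$, subject to $\sum_Fz_{y,F}\le\Lambda a/N$ for each $y$. The load of piece $P$ is $\ell_P=\sum_{y,F\ni P}z_{y,F}$. Define

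$$
\tau^*_x=\min_{\text{policy},\,z}\Big\{\sum_{y,F}z_{y,F}+\sum_P(\pi_P-\ell_P)_+\Big\}. \tag{8}
$$

Always demanding whole pieces and taking $z=0$ shows that $\tau_x^*\le Ca$. We use the following published result.

**Proposition 1** (Kahn [19]; see also [20])**.** *For every $k$ and $\beta>0$ there is $\delta>0$ with the following property. Suppose that a finite hypergraph with edges of size at most $k$ has nonnegative edge weights such that the edges through each vertex have total weight at least $1$, and the edges through each pair of vertices have total weight at most $\delta$. If the sum of all weights is $w$, then the vertices can be covered by at most $(1+\beta)w$ edges.*

**Lemma 5.** *Uniformly in $x\in X$, we have $\mathbb E\tau_x\le\tau^*_x+o(a)$.*

*Proof.* Fix $\beta\in(0,1)$ and an optimal solution of (8). Delete the pieces with $\pi_P<\beta$ from all edges, and cover them singly whenever they are demanded. By (c) this is possible, at expected cost at most $2C\beta a$. From now on consider only the other pieces. By moving weight from edges $F\ni P$ to $F\setminus\{P\}$, we may assume that $\ell_P\le\pi_P$ without increasing the cost.

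Property (d) has two consequences. First, the edges containing two given pieces have total weight at most $\Lambda\delta_N=\sqrt{\delta_N}$.

Second, consider at most $2C$ distinct atoms of $x$. Only $O(\delta_NN/a)$ cores meet two of them. With probability $1-o(1)$ none of these items is in $S'$, and deleting them from $S'$ makes the sets $U\cap\sigma$ independent. Hence, uniformly over sets $F$ of at most $2C$ pieces from distinct atoms,

$$
\mathbb E\prod_{P\in F}\frac{I_P}{\pi_P}=1+o(1). \tag{9}
$$

Define random weights $z'_{y,F}=z_{y,F}\prod_{P\in F}I_P/\pi_P$. They are supported on edges all of whose pieces are demanded. By (9), their expected sum is $(1+o(1))\sum z_{y,F}$. Each pair of pieces receives weight at most $\beta^{-C}\sqrt{\delta_N}=o(1)$.

A demanded piece $P$ receives weight $R_P/\pi_P$, where

$$
R_P=\sum_{y,F\ni P}z_{y,F}\prod_{P'\in F\setminus\{P\}}\frac{I_{P'}}{\pi_{P'}}.
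$$

By (9), $\mathbb ER_P=\ell_P+o(1)$. Expand $R_P^2$ as a sum over pairs of edges through $P$. Equation (9) applies to pairs that share no atom except that of $P$. For a fixed edge, the edges through $P$ that share another atom with it have total weight at most $C(C+1)\sqrt{\delta_N}$, and each corresponding product is at most $\beta^{-2C}$. Thus $\mathbb ER_P^2\le\ell_P^2+o(1)$, and so $\mathbb E|R_P-\ell_P|=o(1)$.

Give the singleton edge $\{P\}$ the additional weight $I_P(1-R_P/\pi_P)_+$. Its expectation is at most

$$
\pi_P-\ell_P+\beta^{-1}\mathbb E|R_P-\ell_P|=\pi_P-\ell_P+o(1).
$$

Every demanded piece now receives weight at least $1$, and the expected total weight is at most $\tau_x^*+o(a)$. Each edge, including each singleton, lies in one column other than column $x$. Applying Proposition 1 to each outcome gives

$$
\mathbb E\tau_x\le(1+\beta)(\tau_x^*+o(a))+2C\beta a.
$$

Since $\beta$ was arbitrary, the lemma follows. ∎

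By Lemma 5, statement (7) holds if $\tau_x^*<\tau$ for some $x$. Suppose instead that, for infinitely many $N$, we have $\tau^*_x\ge\tau$ for all $x\in X$. We derive a contradiction.

#### Step 3: Dual prices

In (8), write $(\pi_P-\ell_P)_+=\max_{0\le\nu_P\le1}\nu_P(\pi_P-\ell_P)$. The resulting expression is affine in $\nu$ and affine in the pair (policy, $z$), and both range over compact convex sets. By the minimax theorem, each $x$ has prices $\nu^x_P\in[0,1]$ with

$$
\tau^*_x=\sum_\sigma\mathbb E\min\Big\{\nu^x_\sigma,\sum_{i\in U\cap\sigma}\nu^x_i\Big\}
-\frac{\Lambda a}N\sum_{y\in X\setminus\{x\}}(g_x(y)-1)_+ . \tag{10}
$$

Here $\sigma$ ranges over the atoms of $x$, and $g_x(y)$ is the largest total price of an edge for $y$.

The first sum in (10) is at most $Ca$, so $\sum_y(g_x(y)-1)_+\le CN/\Lambda=o(N)$. Call $(x,y)\in X^2$ *good* if $x\ne y$ and both $g_x(y)$ and $g_y(x)$ are at most $1+\eta$. All but $o(N^2)$ pairs are good.

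Each atom contributes at most $1$ to (10), so $x$ has at least $\tau$ atoms. Put $b=\lceil\eta a\rceil<\tau$. The *top atoms* of $x$ are the $b$ atoms with the largest prices $\nu^x_\sigma$, with ties broken arbitrarily. The smallest of these prices is positive, since otherwise $\tau^*_x\le b$. Denote it by $1/\kappa_x$, and put $w^x_i=\min\{1,\kappa_x\nu^x_i\}$.

The top atoms contribute at most $b$ to (10), and every other atom has price at most $1/\kappa_x$. Therefore

$$
(\tau-b)\,\kappa_x\le\sum_\sigma\mathbb E\min\Big\{1,\sum_{i\in U\cap\sigma}w^x_i\Big\}. \tag{11}
$$

Now let $y\ne x$, and let $B$ be a set of top atoms of $x$ that are contained in $K_y$. Their whole pieces, together with the most expensive point of $\sigma\cap K_y$ from each other atom $\sigma$, form an edge for $y$. With the maximum over an empty set taken as $0$, this gives

$$
\kappa_x\,g_x(y)\ge|B|+\sum_{\sigma\notin B}\ \max_{i\in\sigma\cap K_y}w^x_i. \tag{12}
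$$

#### Step 4: An inequality for one atom

To compare (11) with (12), we replace the maxima in (12) by sums of squares. The next lemma does this without any loss in the constant, although the tests of an atom may be strongly dependent. Write $w(J)=\sum_{i\in J}w_i$.

**Lemma 6.** *For every atom $\sigma$ and every $w\in[0,1]^\sigma$ there is $\phi\in[0,1]^\sigma$ such that*

$$
\sum_{i\in J}\phi_i^2\le\max_{i\in J}w_i\quad\text{for all }J\subseteq\sigma, \tag{13}
$$

$$
\mathbb E\min\{1,w(U\cap\sigma)\}\le\sum_{i\in\sigma}\phi_i\,\gamma_i^{\phi_i}. \tag{14}
$$

*Proof.* Let $V$ be the left side of (14). If $V=0$, take $\phi=0$. Otherwise define

$$
s_i=\mathbb E\,\frac{w_i\mathbf 1(i\in U)}{\max\{1,w(U\cap\sigma)\}},\qquad
\phi_i=\frac{s_i}{\sqrt{\gamma_iV}}.
$$

Then $\sum_is_i=V$ and $s_i\le w_i\gamma_i$. Hence $\phi_i^2\le w_is_i/V$, which gives (13) and $\phi_i\le1$.

For (14), it suffices to show that $\sqrt{\gamma_iV}\le\gamma_i^{\phi_i}$ for each $i$. This is clear when $V\le\gamma_i$. Otherwise write $\gamma_i=e^{-h}$ and $V=\gamma_i^{1-u}$, with $h>0$ and $0<u\le1$. We must show that $\phi_i\le1-u/2$, and we may assume $w_i>0$.

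Let $Q=\min\{1,w((U\cap\sigma)\setminus\{i\})\}$. Then $V\le\gamma_i+(1-\gamma_i)\mathbb E[Q\mid i\notin U]$. Both $Q$ and $\mathbf 1(i\in U)$ are decreasing functions of $S'$. By Harris's inequality [22] they are nonnegatively correlated, so

$$
\mathbb E[Q\mid i\in U]\ge\mathbb E[Q\mid i\notin U]\ge\frac{V-\gamma_i}{1-\gamma_i}
=\frac{e^{hu}-1}{e^h-1}\ge\frac{uh}{e^h-1}\ge u\Big(1-\frac h2\Big).
$$

When $i\in U$, the fraction defining $s_i$ is at most $w_i/(w_i+Q)\le1/(1+Q)\le1-Q/2$. Therefore

$$
s_i\le\gamma_i\Big(1-\frac u2+\frac{hu}4\Big)
\le\gamma_i\Big(1-\frac u2\Big)\Big(1+\frac{hu}2\Big)
\le\Big(1-\frac u2\Big)\gamma_ie^{hu/2}.
$$

Since $\gamma_ie^{hu/2}=\sqrt{\gamma_iV}$, this is the required bound. ∎

Apply Lemma 6 to $w^x$ on every atom of $x$. This yields a vector $\phi^x\in[0,1]^t$ supported on $K_x$. With $x$ uniform in $X$, put

$$
\rho=\mathbb E_x\phi^x,\qquad r=\|\rho\|_2/\sqrt t,\qquad \bar\kappa=\mathbb E_x\kappa_x .
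$$

The function $H(s)=\max_{0\le s'\le s}s'e^{-d's'}$ is concave and nondecreasing. For each test with $\mu_i>0$, Jensen's inequality gives

$$
\mathbb E_x\big[\phi^x_i\gamma_i^{\phi^x_i}\big]
=\mathbb E_x\big[\mu_i\phi^x_i\,e^{-d'\mu_i\phi^x_i}\ \big|\ i\in K_x\big]\le H(\rho_i).
$$

Average (11) over $x$ and use (14). Since $\sum_i\rho_i/t\le r$, we obtain

$$
(\tau-b)\,\bar\kappa\le\sum_iH(\rho_i)\le tH(r). \tag{15}
$$

#### Step 5: A weighted Johnson bound

We claim that

$$
(1+\eta)\,\bar\kappa\ge(1-o(1))\big(\lambda-1+\max\{1,tr^2\}\big). \tag{16}
$$

Let $j\in\{\lambda-1,\lambda\}$. Choose $x$ uniformly in $X$, and let $B$ be a uniform $j$-subset of its top atoms. Let $n_B$ be the number of items that have every member of $B$ as a top atom, and choose $y$ uniformly among these items. Every item has exactly $b$ top atoms, so $x$ and $y$ are i.i.d. given $B$. In particular, $y$ is uniform in $X$.

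By (c), there are $O(a^{2j})$ possible sets $B$, and each has probability $n_B/(|X|\binom bj)$. Hence

$$
\Pr(x=y)=\mathbb E[1/n_B]=O(a^j/N)=o(1). \tag{17}
$$

For fixed $\beta>0$, Markov's inequality gives $\Pr(n_B<\beta N/a^j)=O(\beta)$. Two distinct items share at most $C$ atoms. So the probability of producing a given pair of distinct items through some $B$ with $n_B\ge\beta N/a^j$ is at most

$$
\frac{2^C}{|X|\binom bj}\cdot\frac{a^j}{\beta N}=O\Big(\frac1{\beta N^2}\Big).
$$

Only $o(N^2)$ pairs are not good, and $\beta$ is arbitrary. It follows that $(x,y)$ is good w.h.p.

Take $j=\lambda$. On good pairs, (12) gives $(1+\eta)\kappa_x\ge\lambda$. Thus $(1+\eta)\bar\kappa\ge\lambda-o(1)$.

Now take $j=\lambda-1$. Let $\psi^x$ and $\psi^y$ be $\phi^x$ and $\phi^y$ with the coordinates in the atoms of $B$ set to zero. On good pairs, (12) and (13) give

$$
(1+\eta)\kappa_x\ge\lambda-1+\sum_{i\in K_x\cap K_y}(\psi^x_i)^2 .
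$$

The same holds with $x$ and $y$ exchanged. Averaging the two inequalities yields

$$
(1+\eta)\frac{\kappa_x+\kappa_y}2\ge\lambda-1+\langle\psi^x,\psi^y\rangle .
$$

The inner product is at most $C$ when $x\ne y$, and at most $Ca$ when $x=y$. By (17), the pairs that are not good contribute $o(1)+O(a^\lambda/N)=o(1)$ to its expectation. By conditional independence and Jensen's inequality,

$$
\mathbb E\langle\psi^x,\psi^y\rangle=\mathbb E\big\|\mathbb E[\psi^x\mid B]\big\|_2^2
\ge\|\mathbb E\psi^x\|_2^2\ge(1-j/b)^2\,tr^2 .
$$

The last step holds because, given $x$, each atom belongs to $B$ with probability at most $j/b$. Hence $(1+\eta)\bar\kappa\ge(1-o(1))(\lambda-1+tr^2)$, which completes the proof of (16).

Finally, combine (15) and (16). We have $H(r)=se^{-d's}$ for some $s\le r$, and the denominator in (4) is nondecreasing. Using also (5), we get

$$
\tau-b\le(1+\eta+o(1))\,\Phi(t,d')\le\frac{(1+\eta+o(1))(1-\epsilon)}{(1-\eta)^2}\,a .
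$$

Since $\tau-b=(1-3\epsilon/4-\eta-o(1))a$, this contradicts (6). So (7) holds, and the theorem follows. ∎

### E. Proof of Theorem 5

Note that $d\le q_1\ln a=o(N)$. For achievability, fix a small $\eta>0$. Let $n=\lceil(1+\eta)\lambda a\rceil$, and let $q$ be the least prime that is at least $(1+\eta)q_1$. Then $n\le q$ and $nq=(1+\eta+o(1))^2\lambda aq_1$. Also $\gamma\ge a^{-(1+o(1))/(1+\eta)}$, so $\gamma(n-\lambda a)\ge a^{\Omega(1)}=\omega(\ln N)$. Part 3 of Theorem 2 gives $P_e^{\rm obl}\to0$.

For the converse, it suffices to find a fixed item $x$ and a fixed set $A_0\not\ni x$ with $|A_0|\le a-1$ such that $U_x\subseteq Y(A_0)$ w.h.p. Since $x\notin S$ w.h.p., the error probabilities for $A_0$ and $A_0\cup\{x\}$ then sum to at least $1-o(1)$.

Suppose first that $q_1=d/\ln a$. Put $K=(1+\epsilon)\ln a$. Let $V_x$ be the set of tests $i\in M_x$ with $m_i\le KN/d$. The average of $|V_x|$ is at most $tK/d\le(1-\epsilon^2)\lambda a$. So $\Omega(N)$ items have $|V_x|\le(1-\epsilon^2/2)\lambda a$. By Lemma 3, for all but $O(q_1^\lambda)=o(N)$ of them, $V_x$ is covered by $a-1$ other columns.

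The probability that $S$ misses some test of $M_x\setminus V_x$ is at most $\sum_{i\in M_x\setminus V_x}e^{-dm_i/N}$. The average of this sum over $x$ is at most $(t/d)Ke^{-K}\le\lambda a^{-\epsilon}$. So it is at most $a^{-\epsilon/2}$ for all but $o(N)$ items. Some item therefore has both properties, as required.

In the remaining case, $\lambda=2$ and $q_1=2a$. Here $\Phi(t,0)=\sqrt t/2\le\sqrt{1-\epsilon}\,a$. Theorem 4 with $d=0$ gives a column that is covered by $a-1$ others. ∎

### F. Proof of Theorem 6

Condition on $S$, on $Y(S)$, and on the sizes $|U_y|$ for $y\notin S$. By exchangeability, these residuals are independent uniform subsets of $Z=[t]\setminus Y(S)$ with the given sizes. Let $x\notin S$ have the smallest size $u$. By Lemma 2, $u\le(1-\epsilon^2)ja$ w.h.p. If $u=0$ we are done. Otherwise condition also on $U_x$.

Except with probability $t(1-1/t)^{N-d-1}=o(1)$, every test of $U_x$ lies in another residual. This settles the case $u\le a-1$, so assume $u\ge a$.

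Scan the other residuals in order, and let $R$ be the uncovered part of $U_x$. Accept a residual if it contains at least $j$ tests of $R$. Stop when $|R|<\epsilon^2a/2$.

Each scanned residual can be coupled to contain $a$ independent uniform points of $Z$. Take $j$ disjoint groups of $\lfloor a/j\rfloor$ of these draws, and $j$ disjoint parts of $R$ of size $\lfloor\epsilon^2a/(2j)\rfloor$. Each group hits its own part with probability at least $1-\exp(-\Omega(a^2/t))=\Omega(a/d)$. So, until the scan stops, each residual is accepted with conditional probability $\Omega((a/d)^j)$.

At most $u/j<a$ acceptances are possible, while $N(a/d)^j=\omega(a)$. Comparison with a binomial variable shows that the scan stops w.h.p. Cover the remaining tests of $R$ singly. In total we use at most $u/j+\epsilon^2a/2\le a-1$ columns, so $S$ is vulnerable. ∎
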